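# OPTIMAL SELECTION OF A BANDWIDTH MATRIX USING FEW COMPARISONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many comparisons between kernel density estimators are needed to select a bandwidth that is asymptotically as good as the oracle in $L^2$. For Gaussian kernels with an unconstrained bandwidth matrix in dimension $d\ge2$, every suitable fixed grid has polynomial size. We construct a selector that uses a polylogarithmic number of comparisons, runs in quasi-linear time and satisfies an oracle inequality with leading constant one. This holds for bounded densities on the square and, for $d\ge3$, for densities of smoothness at least $(d-2)/(d-1)$. The threshold is sharp among selectors that read quadratic statistics at their statistical precision. Without smoothness, the optimal number of comparisons is $n^{d-2}$ up to logarithms. For diagonal bandwidths, $O(\log\log n)$ comparisons give any fixed accuracy.

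**Mathematics Subject Classification.** 62G07, 62G20, 68Q17.

**Keywords and phrases.** Bandwidth matrix, Lepski's method, cross-validation, oracle inequality, statistical queries.

## 1. Introduction

The subject of this paper is the amount of computation required to choose a bandwidth. Our starting point is the work of Bertin and Klutchnikoff [2]. They tune a beta kernel estimator by a version of Lepski's method [22] that stops at the first failed comparison. Their rule is rate adaptive, and in simulations it is close to the oracle and much faster than cross-validation. This raises a general question: how many comparisons does one need in order to do as well as the oracle?

Let us recall the main approaches. Cross-validation is asymptotically optimal [15, 24], provided that its global minimum is found. However, the criterion can have several local minima [16]. The rule of Goldenshluger and Lepski [13] compares all pairs in a family of bandwidths. Lacour, Massart and Rivoirard [21] reduced this to one comparison per member, with a leading constant tending to one. For diagonal bandwidths, a geometric grid still has about $(\log n)^d$ members. Greedy rules such as [23] avoid the grid, under smoothness and sparsity assumptions.

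The problem is harder for the unconstrained bandwidth matrices used in multivariate smoothing [6, 9]. In practice the criterion is minimized by local search, with no global guarantee. We show that a fixed grid needs at least of order $n^{d-1}$ members to come within a constant factor of the oracle for all bounded densities. As far as we know, neither a selector with such a guarantee that avoids exhaustive search, nor a lower bound on its cost, was available.

We obtain three results for the Gaussian kernel and the $L^2$ loss.

- If $d\le2$, or if the smoothness is at least $(d-2)/(d-1)$, a polylogarithmic number of comparisons gives an oracle inequality with constant $1+o(1)$ over all bandwidth matrices.
- Below this smoothness, polynomially many comparisons are necessary. For densities that are merely bounded, the exact exponent is $d-2$.
- For diagonal bandwidths, and in particular on an interval, the constant $1+\varepsilon$ costs $O(\log\log n)$ comparisons.

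The main procedure starts from a strongly undersmoothed estimator. It increases the determinant of the bandwidth in small steps, and merges candidates whose estimators are close. One step always preserves what the oracle retains of the density. Moreover, the candidates with small bias form only polylogarithmically many clusters.

Several ingredients are borrowed. The rank-one step and the determinant argument come from optimal design and ellipsoidal rounding [18, 19]. A search pruned by spectral mass appears in [20]. That squared distances are easier to estimate than densities is classical [3]. Bisection for tuning is used in [5], and our simultaneous bisection is in the spirit of [11]. The lower bound is set in the statistical query framework [10, 17]. It uses the orthogonality argument of [4] and a hidden direction, as in [8].

Section 2 describes the model. The procedure and the results are given in Section 3, and the computer time is discussed in Section 4. The main proofs are in Section 5 and the auxiliary lemmas in Section 6.

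## 2. Statistical model

### 2.1. Density estimation

We observe i.i.d. variables $X_1,\dots,X_n$ with a density $f$ on $\mathbb R^d$. For a positive definite matrix $H$, let $\phi_H$ be the centered Gaussian density with covariance $H$, and put
$$\hat f_H=\frac1n\sum_{i=1}^n\phi_H(\cdot-X_i),\qquad f_H=\phi_H*f .$$
We write $\preceq$ for the usual order on symmetric matrices and $\|H\|$ for the operator norm. We set $\ell=\log n$ and $p=d(d+1)/2$.

### 2.2. Assumption on the density

Let $\mu(d\xi)=(2\pi)^{-d}|\mathcal Ff(\xi)|^2d\xi$, where $\mathcal F$ is the Fourier transform. For $\beta\in[0,1]$, the class $\Sigma(\beta)$ consists of the densities that vanish outside $[0,1]^d$ and satisfy
$$\|f\|_\infty\le L,\qquad \mu(|\xi|>r)\le Lr^{-2\beta}\quad\text{for all }r\ge1 .$$
This is a Nikol'skii ball. The classes decrease with $\beta$, and smoother densities are covered by $\beta=1$. Since $\mu(\mathbb R^d)=\|f\|_2^2\le L$, the class $\Sigma(0)$ contains every density on the cube bounded by $L$.

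Throughout, $c$ and $C$ are positive constants depending only on $d$ and $L$, and $n\ge n_0(d,L)$.

### 2.3. Oracle risk

Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$ and $a_H(\xi)=1-\exp(-\xi^\top H\xi/2)$. Define
$$b(H)=\|f_H-f\|_2=\|a_H\|_\mu,\qquad D(H,H')=\|f_H-f_{H'}\|_2=\|a_H-a_{H'}\|_\mu,$$
$$v(H)=\frac{\|\phi_H\|_2^2}{n}=\frac{(4\pi)^{-d/2}}{n\sqrt{\det H}},\qquad R(H)=b(H)^2+v(H),\qquad R^*=\inf_HR(H).$$
The bias–variance decomposition gives
$$R(H)-L/n\le\mathbb E_f\|\hat f_H-f\|_2^2\le R(H).\tag{2.1}$$
We often use the following two properties:
$$H\preceq H'\ \Rightarrow\ a_H\le a_{H'}\text{ and }v(H)\ge v(H'),\qquad\qquad a_{H+H'}\le a_H+a_{H'}.\tag{2.2}$$

### 2.4. Comparisons and queries

Put $U(H)=\frac1{n(n-1)}\sum_{i\ne j}\phi_H(X_i-X_j)$ and
$$T(H,H')=U(2H)-2U(H+H')+U(2H'),\qquad CV(H)=v(H)+U(2H)-2U(H).$$
The statistic $T$ is Lepski's squared distance without its diagonal terms, and its mean is $D(H,H')^2$. The cross-validation score $CV(H)$ has mean $R(H)-\|f\|_2^2$. A *comparison* is the evaluation of $T(H,H')$ or of $CV(H)-CV(H')$ for one pair.

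The lower bound allows more general statistics. A *query* is any bounded symmetric function $\psi$, associated with
$$U_\psi=\frac1{n(n-1)}\sum_{i\neq j}\psi(X_i,X_j).$$
An answer $y$ is *$\lambda$-accurate* if
$$|y-\mathbb E_fU_\psi|\le\lambda\sqrt{\operatorname{Var}_fU_\psi}.$$
A *selector with $q$ queries* chooses at most $q$ queries sequentially, sees only their answers, and returns a matrix. It may be randomized. Comparisons are queries, and so are the $L^2$ statistics of [13, 21] and the usual kernel estimates of plug-in functionals.

## 3. Procedure of estimation and main results

The procedure depends on a budget $Q\ge1$ and is defined in three steps. We set $\varepsilon=1/\ell$.

### 3.1. Construction of the starting points and of the moves

For $x_1\ge\dots\ge x_d>0$, let $\pi(x)=\prod_{i<j}x_i/x_j$. The set $\mathscr N$ of starting points consists of the matrices $\frac14PM^\top\Delta^{-2}MP^\top$ such that:

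- $P$ is a permutation matrix;
- $\Delta=\operatorname{diag}(\delta_i)$, where $n^3\ge\delta_1\ge\dots\ge\delta_d\ge1/\ell$ are powers of two and $\pi(\delta)\le Q$;
- $M$ is unit lower triangular and, for $j>i$, the entry $M_{ji}$ is a multiple of $\delta_j/(2d\delta_i)$ with $|M_{ji}|\le2^{d+1}$.

Thus $|\mathscr N|\le C\ell^dQ$.

The set $\mathscr G$ of moves is a net of $\{G\succ0:\det G=e^\varepsilon,\ \|G\|\le4d\}$, with radius $(4d)^{1-d}\varepsilon/d$ in operator norm. We take $|\mathscr G|\le C\ell^p$.

### 3.2. Admissible matrices

We make one *run* for each power of two $t\in[1/n,\ell]$ and each $H_0\in\mathscr N$ such that
$$v(H_0)\le nt^2/\ell^{24}.\tag{3.1}$$
Write $\hat D=\sqrt{\max(T,0)}$, $\eta=\sqrt t/\ell^4$ and $J=\lceil\ell^3\rceil$. Starting from $\mathscr A_0=\{H_0\}$, construct $\mathscr A_j$ for $j=1,\dots,J$ as follows.

1. List the matrices $H^{1/2}GH^{1/2}$ with $H\in\mathscr A_{j-1}$ and $G\in\mathscr G$.
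2. Delete each listed $H'$ such that $\|H'\|>n$. Then delete those such that $\hat D(H',H_0)>3\sqrt t$.
3. Scan the remaining list. Put a matrix in $\mathscr A_j$ if its distance $\hat D$ to every matrix already there exceeds $\eta$.

The run is abandoned as soon as some $\mathscr A_j$ has more than $\ell^{8p+9}$ elements. The *admissible* matrices are the identity and the elements of all the sets $\mathscr A_j$, over all runs. They belong to
$$\mathscr S_n=\{H\succ0:\ \|H\|\le n,\ v(H)\le n\}.$$

### 3.3. Data-driven choice of the estimator

The admissible matrices play a balanced knockout tournament. A match is decided by the sign of $CV(H)-CV(H')$, the lower score winning. The winner is $\hat H$. With exact statistics, $\hat H$ simply minimizes $CV$ over the admissible matrices.

### 3.4. Statement of the results

Define
$$\kappa=\frac{2\,[\,d-2-(d-1)\beta\,]_+}{2+(d+3)\beta},\qquad \bar\kappa=\min\Big\{(d-2)_+,\ \Big\lfloor\frac{d-1}2\Big\rfloor\kappa\Big\}.$$

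**Theorem 3.1.** *There are constants $c_d,C_d$ depending only on $d$ such that the following holds. Let $\beta\in[0,1]$ and $Q=\ell^{c_d}n^{\bar\kappa}$. The procedure makes at most $\ell^{C_d}n^{\bar\kappa}$ comparisons and, for every $f\in\Sigma(\beta)$,*
$$\mathbb E_f\|\hat f_{\hat H}-f\|_2^2\le\Big(1+\frac C{\log n}\Big)\inf_{H\succ0}\mathbb E_f\|\hat f_H-f\|_2^2 .$$
*If it receives arbitrary $1$-accurate answers instead of the statistics, then $R(\hat H)\le(1+C/\ell)R^*$.*

**Theorem 3.2.** *Let $d\ge2$, $\beta\in[0,1]$ and $L\ge L_0(d)$.*

*(i) Suppose that $\kappa>0$, and let $\lambda\in(0,1]$. For every selector $\tilde H$ with $q\ge1$ queries, there are $f\in\Sigma(\beta)$ and $\lambda$-accurate answers such that, with probability at least $1/2$,*
$$R(\tilde H)\ge c\,\big(\lambda^2n^\kappa/q\big)^{4/(d(d+4))}R^*.$$

*(ii) Let $K\ge1$ and $n\ge n_0(d,L,K)$. If a fixed family $\mathscr H$ satisfies $\min_{\mathscr H}R\le KR^*$ for every $f\in\Sigma(\beta)$, then*
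$$|\mathscr H|\ge c_K\,n^{(d-1)(2-\beta)/(2+(d+3)\beta)}.$$

Hence, for $d\ge2$, **a polylogarithmic number of queries suffices to match the oracle on $\Sigma(\beta)$ if and only if $\beta\ge(d-2)/(d-1)$.** In this range the procedure uses neither $\beta$ nor $L$. The exponents $\kappa$ and $\bar\kappa$ also coincide for all $\beta$ when $d\le4$, and for all $d$ when $\beta=0$.

**Theorem 3.3.** *For each $\varepsilon\in[1/\ell,1]$, there is a selector $\check H$ making at most $C(\varepsilon^{-4}\log\log n+\varepsilon^{-4d})$ comparisons such that, for every $f\in\Sigma(0)$,*
$$\mathbb E_f\|\hat f_{\check H}-f\|_2^2\le(1+C\varepsilon)\inf_{H\ \mathrm{diagonal}}\mathbb E_f\|\hat f_H-f\|_2^2 .$$

The upper bounds use a single property of the answers. Each answer $y$ to a comparison between $H$ and $H'$, with expectation $\bar y$, must satisfy
$$|y-\bar y|\le\ell^3s(H,H'),\qquad s(H,H')^2=\frac{D(H,H')^2+v(H)+v(H')+1/n}{n}.\tag{3.2}$$

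**Proposition 3.4.** *Let $f\in\Sigma(0)$. All $1$-accurate answers satisfy (3.2). Moreover, with probability at least $1-n^{-3}$, the following hold for all $H,H'\in\mathscr S_n$. Both comparison statistics satisfy (3.2), even if each $U(\cdot)$ is computed with an error of at most $1/n$, and*
$$\|\hat f_H-f\|_2^2\le(1+1/\ell)R(H).\tag{3.3}$$

### 3.5. Comments

The threshold has a simple origin. An estimator that retains an ellipsoid of frequencies of volume $k$ has variance of order $k/n$. Squared distances between such estimators are known up to $\sqrt k/n$. One may therefore start from an ellipsoid whose volume is the square of the oracle's. Above the threshold, a ball of this volume contains the relevant frequencies, so no direction has to be guessed. For $d=3$ the threshold is $1/2$, which allows jumps at the boundary of the cube.

Theorem 3.1 also gives adaptation to anisotropy in an unknown orthonormal basis $(u_i)$. Suppose that $d\geq 2$ and $\mu(|u_i\cdot\xi|>r)=O(r^{-2\beta_i})$, with $0<\beta_i<2$ and $\beta_i\ge(d-2)/(d-1)$. By (2.2) and the computation in Lemma 6.1(iii), $b(\sum h_i^2u_iu_i^\top)=O(\sum h_i^{\beta_i})$. The squared risk is then $O(n^{-2\bar\beta/(2\bar\beta+1)})$ with $1/\bar\beta=\sum1/\beta_i$, the usual rate when the basis is known [13].

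The results have the following limits.

- They concern the Gaussian kernel and the $L^2$ loss.
- Theorem 3.2(i) applies to selectors whose guarantee rests on deviation bounds for quadratic statistics. It is not a lower bound on the time of arbitrary algorithms.
- For $d\ge5$ and $0<\beta<(d-2)/(d-1)$, the exact exponent remains open.
- We do not claim that $\log\log n$ is optimal in Theorem 3.3.

## 4. Computer time

We count arithmetic operations, exponentials and operations on $d\times d$ matrices at unit cost. With $Y_i=H^{-1/2}X_i$, the statistic $U(H)$ is a known multiple of $\sum_{i\ne j}e^{-|Y_i-Y_j|^2/2}$. The fast Gauss transform [1, 14] computes such a sum, with error at most any fixed negative power of $n$, in $n\ell^{O(1)}$ operations. By Proposition 3.4 this precision is sufficient.

The selector of Theorem 3.1 therefore runs in time $n^{1+\bar\kappa}\ell^{O(1)}$, which is quasi-linear at and above the threshold. The powers of $\ell$ are large and have not been optimized. We report no simulations.

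## 5. Proofs of the main results

### 5.1. Proof of Theorem 3.1

There are at most $C\ell^{d+1}Q$ runs. Each makes polylogarithmically many comparisons and produces polylogarithmically many admissible matrices. This gives the bound on the cost.

Assume that (3.2) holds. Let $H^*$ minimize $R$, and let $t$ be the power of two such that $R^*\le t<2R^*$. By Lemma 6.1, $nt\ge cn^{1/5}$ and $t\le2L$. Our target is
$$H^\circ=H^*+\tau I,\qquad \tau=\big(\varepsilon^2t/(2L)\big)^{1/\beta},$$
with $\tau=0$ if $\beta=0$. By (2.2) and Lemma 6.1,
$$b(H^\circ)\le b(H^*)+\varepsilon\sqrt t,\qquad v(H^\circ)\le v(H^*)\le t,\qquad\|H^\circ\|\le C\sqrt t.\tag{5.1}$$

*Step 1: there is a starting point $H_0\preceq H^\circ$ satisfying (3.1).*

Write the eigenvalues of $H^\circ$ as $r_i^{-2}$, with $r_1\ge\dots\ge r_d$, and put $k=nt$. From (5.1) and $H^\circ\succeq\tau I$,
$$r_d\ge ct^{-1/4}\ge c,\qquad\prod_ir_i\le Ck,\qquad r_1^{2\beta}\le C\ell^2/t.\tag{5.2}$$
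Let $V=k^2/\ell^{25}$, which exceeds $\prod r_i$. Choose $r$ such that the numbers $\rho_i=\max(r_i,r)$ have product $V$. Let $H'$ have the eigenvectors of $H^\circ$ and the eigenvalues $\rho_i^{-2}$. Then $H'\preceq H^\circ$.

We bound $\pi(\rho)$. Let $m$ be the number of indexes with $r_i>r$, so that $m\le d-1$. If $m=0$, then $\pi(\rho)=1$. Otherwise put $Z=\prod_i(\rho_i/r)=V/r^d$. We have
$$\pi(\rho)\le Z^{d-1}\qquad\text{and}\qquad\pi(\rho)\le(r_1^d/V)^m.\tag{5.3}$$
The second bound holds because $\prod_{j>i}\rho_i/\rho_j$ is at most $r_1^d/V$ for $i\le m$, and equals $1$ for $i>m$.

By (5.2), $r^mZ\le Ck$. Hence $r^{d-m}\ge ck/\ell^{25}>1$. In particular $r^{d-1}\ge ck/\ell^{25}$, and so
$$\pi(\rho)\le V^{d-1}r^{-d(d-1)}\le C\ell^{25}n^{d-2}.\tag{5.4}$$

If $m\ge d/2$, then $r^m\ge r^{d-m}$. This gives $Z\le C\ell^{25}$, so $\pi(\rho)$ is polylogarithmic.

Suppose that $1\le m<d/2$, which forces $d\ge3$. Put $\alpha=2/(2+(d+3)\beta)$. The first two bounds in (5.2) give $r_1\le Cnt^{(d+3)/4}$. Together with the third, this yields $r_1\le C\ell^{(d+3)/2}n^\alpha$. Using $t\ge c(r_1/n)^{4/(d+3)}$, we obtain
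$$\frac{r_1^d}{k^2}\le Cr_1^{d-8/(d+3)}n^{8/(d+3)-2}\le C\ell^{d(d+3)/2}n^{\alpha(d+4\beta)-2}\le C\ell^{d(d+3)/2}n^\kappa .$$

With (5.3) and (5.4), we find in all cases that $\pi(\rho)\le Q/\ell$, if $c_d$ is large enough. Also $c\le\rho_i\le Cn^2$. Lemma 6.4 provides $H_0\in\mathscr N$ with $H'/64\preceq H_0\preceq H'$. Then $v(H_0)\le CV/n$, which implies (3.1).

*Step 2: the run $(t,H_0)$ is not abandoned.*

Every matrix listed at stage $j$ has determinant $e^{j\varepsilon}\det H_0$, so it satisfies $v(H)\le v(H_0)$. By (3.1) and Lemma 6.5(i), $|\hat D-D|\le\eta/2$ throughout the run.

The elements of $\mathscr A_j$ are therefore at mutual distances $D>\eta/2$. Since $b(H_0)\le b(H^\circ)$, they also satisfy $b(H)\le5\sqrt t$. Lemma 6.3 gives $|\mathscr A_j|\le C\ell^{8p+8}\le\ell^{8p+9}$.

*Step 3: the run meets an almost optimal matrix.*

Define the excess of $H$ over the target by
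$$\mathcal E(H)=\|(a_H-a_{H^\circ})_+\|_\mu .$$
Then $\mathcal E(H_0)=0$ and $|\mathcal E(H)-\mathcal E(H')|\le D(H,H')$. Because $0\le a_{H_0}\le a_{H^\circ}$,
$$\max\{b(H),D(H,H_0)\}\le b(H^\circ)+\mathcal E(H).\tag{5.5}$$

Let $j<J$. Suppose that $H\in\mathscr A_j$ satisfies $\mathcal E(H)\le2\eta j$ and $\det H\le e^{-2\varepsilon}\det H^\circ$. By Lemma 6.2, some matrix $H^+$ listed at stage $j+1$ lies below a convex combination of $H$ and $H^\circ$. Thus $\|H^+\|\le n$ and, pointwise,
$$a_{H^+}\le\max(a_H,a_{H^\circ}).$$
It follows that $\mathcal E(H^+)\le\mathcal E(H)$. Since $2\eta J\le3\sqrt t/\ell$, (5.5) shows that $H^+$ is not deleted. It is either kept, or within distance $D\le2\eta$ of a matrix that is kept. So $\mathscr A_{j+1}$ contains a matrix with excess at most $2\eta(j+1)$.

This cannot continue up to stage $J$, because $e^{J\varepsilon}\det H_0>n^d$. Hence some admissible $H$ has $\mathcal E(H)\le3\sqrt t/\ell$ and $\det H>e^{-2\varepsilon}\det H^\circ$. By (5.1) and (5.5),
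$$R(H)\le\big(b(H^*)+4\sqrt t/\ell\big)^2+e^\varepsilon v(H^*)\le(1+C/\ell)R^*.$$

*Conclusion.*

Lemma 6.5(ii) gives $R(\hat H)\le(1+C/\ell)R^*$. This proves the claim for accurate answers.

For the true statistics, apply (3.3) on the event of Proposition 3.4. Outside this event the loss is at most $2nv(\hat H)+2L\le Cn^2$, which contributes at most $C/n$ to the risk. The result follows from (2.1) and $nR^*\ge cn^{1/5}$. ∎

### 5.2. Proof of Theorem 3.2

*Step 1: a family of densities.*

Let $f_0$ be the density of the sum of four independent vectors uniform on $[0,1/4]^d$. It is bounded, its spectral measure $\mu_0$ has a finite fourth moment, and $\mathcal Ff_0$ vanishes on $8\pi\mathbb Z^d\setminus\{0\}$.

For $\gamma\in(0,1]$ to be chosen, define $A$ and $\theta$ by
$$A^{1+\beta(d+3)/2}=n\gamma^{(d+4)/2},\qquad\theta=A^{-\beta}/4 .$$
With our choices of $\gamma$, $A$ will tend to infinity with $n$. Note that $n\theta^2\ge A/16\ge1$ and $A^{-2}=o(\theta)$.

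Let $\Omega$ contain one point from each pair $\pm\omega\in8\pi\mathbb Z^d$ with $A/2\le|\omega|\le A$. Then $|\Omega|\ge cA^d$. The functions $c_\omega(x)=\sqrt2\cos(\omega\cdot x)$ are centered and orthonormal in $L^2(f_0)$. Thus
$$f_\omega=f_0(1+\theta c_\omega)$$
is a density, and it lies between $f_0/2$ and $3f_0/2$. The index $\omega$ will mark quantities computed under $f_\omega$.

For every even function $h$,
$$\|h\|_{\mu_\omega}\le\|h\|_{\mu_0}+2\theta\|h(\cdot+\omega)\|_{\mu_0}.\tag{5.6}$$
For the indicator of $\{|\xi|>r\}$ with $r\ge1$, the right side is at most $Cr^{-2}+C\theta I_{\{r\le2A\}}\le Cr^{-\beta}$. These constants depend only on $d$, so $f_\omega\in\Sigma(\beta)$ when $L\ge L_0(d)$.

Take $H$ with eigenvalue $\gamma/A^2$ along $\omega$ and $\gamma\theta$ on $\omega^\perp$. Then $a_H(\xi)\le\gamma\theta|\xi|^2$ and $a_H(\xi+\omega)\le\gamma\theta|\xi|^2+\gamma$. So (5.6) gives $b_\omega(H)\le C\gamma\theta$. Moreover, $v(H)\le CA\gamma^{-d/2}\theta^{-(d-1)/2}/n\le C\gamma^2\theta^2$. Therefore
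$$R_\omega^*\le C\gamma^2\theta^2.\tag{5.7}$$

*Step 2: one matrix serves few frequencies.*

We claim that, for some $c_1\in(0,1]$ and every $H$,
$$\#\{\omega:R_\omega(H)<c_1\theta^2\}\le Cn\theta^2.\tag{5.8}$$
We may assume that $v(H)<\theta^2$. Put $g_\omega=f_0c_\omega$. Cauchy–Schwarz on the cube gives $\|g_\omega\|_2\ge1$, and clearly $\|g_\omega\|_2\le C$. In $L^2(\mathbb R^d)$,
$$\langle f_\omega-\phi_H*f_\omega,g_\omega\rangle=\langle f_0-\phi_H*f_0,g_\omega\rangle+\theta\big(\|g_\omega\|_2^2-z_\omega\big),$$
where $z_\omega=\langle\phi_H*g_\omega,g_\omega\rangle$.

The first term on the right is bounded in absolute value by $C\int|\mathcal Ff_0(\xi)\mathcal Ff_0(\xi-\omega)|\,d\xi$. This is at most $CA^{-2}$, since $|\xi|$ or $|\xi-\omega|$ is at least $A/4$. Bessel's inequality in $L^2(f_0\otimes f_0)$ gives $\sum_\omega z_\omega^2\le Cnv(H)\le Cn\theta^2$. Thus $z_\omega\le1/2$ for all but $Cn\theta^2$ frequencies, and $z_\omega\le1/2$ implies $b_\omega(H)\ge c\theta$. This proves (5.8).

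For part (ii), take $\gamma$ to be a small constant depending on $K$. By (5.7) and (5.8),
$$|\mathscr H|\ge c|\Omega|/(n\theta^2)\ge cA^{d+2\beta}/n,$$
which is the stated bound.

*Step 3: one query exposes few frequencies.*

In this step, norms and inner products are those of $L^2(f_0)$ and $L^2(f_0\otimes f_0)$. Write the Hoeffding decomposition of a query under $f_0$ as
$$\psi(x,y)=\psi_0+\psi_1(x)+\psi_1(y)+\psi_2(x,y),$$
and let $h_\omega(x)=\langle\psi_2(x,\cdot),c_\omega\rangle$. Say that $\psi$ *exposes* $\omega$ if at least one of the following inequalities fails:
$$\theta\|h_\omega\|\le\frac{\|\psi_2\|}{\sqrt n},\qquad2\theta|\langle\psi_1,c_\omega\rangle|\le\frac{\lambda\|\psi_1\|}{4\sqrt n},\qquad\theta^2|\langle\psi_2,c_\omega\otimes c_\omega\rangle|\le\frac{\lambda\|\psi_2\|}{4n}.$$
By Bessel's inequality, the number of exposed frequencies is at most
$$n\theta^2+\frac{64n\theta^2}{\lambda^2}+\frac{16(n\theta^2)^2}{\lambda^2}\le\frac{81(n\theta^2)^2}{\lambda^2}.\tag{5.9}$$

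Suppose that $\omega$ is not exposed, and let $\sigma^2=\operatorname{Var}_\omega U_\psi$. Under $f_\omega$, the first Hoeffding component of $\psi$ is $\psi_1+\theta h_\omega$, up to a constant. The norm of the second component is the distance from $\psi$ to the additive functions. Since $f_\omega\ge f_0/2$, the variance formula for $U$-statistics gives
$$\sigma\ge\sqrt{2/n}\,\|\psi_1+\theta h_\omega\|\qquad\text{and}\qquad\sigma\ge\frac{\|\psi_2\|}{\sqrt2\,n}.$$
With the bound on $\theta\|h_\omega\|$, this yields $\|\psi_1\|/\sqrt n+\|\psi_2\|/n\le4\sigma$. Consequently
$$|\mathbb E_\omega U_\psi-\psi_0|=\big|2\theta\langle\psi_1,c_\omega\rangle+\theta^2\langle\psi_2,c_\omega\otimes c_\omega\rangle\big|\le\lambda\sigma .$$
So $\psi_0$ is a $\lambda$-accurate answer under $f_\omega$.

*Step 4: proof of part (i).*

Choose $\gamma$ such that
$$A^{d+4\beta}/n^2=n^\kappa\gamma^{(d+4)(\kappa+2)/2}=C_1q/\lambda^2,$$
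where $C_1$ is a large constant. If this requires $\gamma>1$, the claim follows from $R\ge R^*$. Otherwise $A^{d+4\beta}\ge n^2$, and the previous steps apply.

Under $f_\omega$, answer $\psi_0$ whenever this is $\lambda$-accurate, and $\mathbb E_\omega U_\psi$ otherwise. Fix the random seed of the selector and run it with the answers $\psi_0$. This determines its queries and its output $H$.

If $C_1$ is large enough, (5.9) shows that at most $|\Omega|/4$ frequencies are exposed by these queries. For every other $\omega$, the selector also returns $H$ under $f_\omega$. By (5.8), at most $|\Omega|/4$ frequencies satisfy $R_\omega(H)<c_1\theta^2$.

Averaging over the seed, we find $\omega$ such that $R_\omega(\tilde H)\ge c_1\theta^2$ with probability at least $1/2$. By (5.7), the ratio to $R^*_\omega$ is then at least $c\gamma^{-2}$. Since $\kappa+2\le d$, part (i) follows. ∎

### 5.3. Proof of Theorem 3.3

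Let $H^*$ minimize $R$ over diagonal matrices, put $\varrho=\sqrt{R(H^*)}$, and assume (3.2). We construct at most $C\varepsilon^{-4d}$ candidates in $\mathscr S_n$, one of which satisfies $R\le(1+C\varepsilon)\varrho^2$. The tournament and the conclusion of Section 5.1 then complete the proof.

*Step 1: reference matrices.*

The construction below is repeated for every diagonal $H_0\in\mathscr S_n$ with entries in $\{n^{-j/(5d)}:0\le j\le15d\}$. There are at most $C$ such matrices.

By Lemma 6.1, the entries of $H^*$ lie in $[cn^{-2},C]$. So one reference satisfies $H_0\preceq H^*$ and $v(H_0)\le n^{1/10}\varrho^2$. We analyse this one. By Lemma 6.5(i), $|\hat D-D|\le\zeta:=n^{-1/50}\varrho$ for all pairs of matrices above $H_0$.

Let $H(m)=H_0\operatorname{diag}(e^{\varepsilon m_i})$ for integers $0\le m_i\le N_i$. Here $N_i\le4\ell/\varepsilon$ is the last index for which the entry is at most $n$. Put $g_i(j)=D(H(je_i),H_0)$, and let $\hat g_i(j)$ be its estimate, with $\hat g_i(0)=0$. Each $g_i$ is nondecreasing. For $m\le m'$ coordinatewise,
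$$D(H(m),H(m'))\le\sum_i\big(g_i(m_i')^2-g_i(m_i)^2\big)^{1/2}.\tag{5.10}$$
Indeed, raising one coordinate changes $a_H$ the most when the other indexes are zero, and $(x'-x)^2\le x'^2-x^2$ for $0\le x\le x'$.

Round $H^*$ down to $H(m^*)$. Then $b(H(m^*))\le b(H^*)$, $v(H(m^*))\le e^{d\varepsilon/2}v(H^*)$ and $g_i(m_i^*)\le\varrho$.

*Step 2: finding the scale.*

Let $F(m)=\max\{\sqrt{v(H(m))},g_1(m_1),\dots,g_d(m_d)\}$, and define $\hat F$ with the $\hat g_i$. Maintain a box $\prod[l_i,u_i]$ of indexes, initially the whole grid. At each step, record the point $m_i=\lceil(l_i+u_i)/2\rceil$ and compute $\hat F(m)$. Stop if the box is a single point. Otherwise proceed as follows.

- If $\hat F(m)=\hat g_i(m_i)$ for some $i$, set $u_i=m_i-1$. Stop if the box is now empty.
- If not, choose $i$ minimizing $\hat g_i(m_i)$ among the coordinates with $l_i<u_i$, and set $l_i=m_i$.

There are at most $C\log\ell$ steps. We check that each step increases the minimum of $F$, taken over the box and the recorded points, by at most $2\zeta$.

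Let $m'$ be a discarded point. In the first case, $F(m')\ge g_i(m_i)\ge F(m)-2\zeta$. In the second case, if $m'\le m$, then $F(m')\ge\sqrt{v(H(m))}\ge F(m)-\zeta$. Otherwise $m'_j>m_j$ for some $j$, and $F(m')\ge g_j(m_j)\ge g_i(m_i)-2\zeta$. Raising $m_i'$ to $m_i$ then gives a point of the new box at which $F\le F(m')+2\zeta$.

Let $m^\circ$ minimize $\hat F$ among the recorded points, and put $S=\hat F(m^\circ)$. We have shown that $S\le F(m^*)+C\zeta\log\ell\le C\varrho$.

We make $H(m^\circ)$ a candidate. If $S\le\varepsilon\varrho$, then (5.10) gives $b(H(m^\circ))\le(1+2d\varepsilon)\varrho$, while $v(H(m^\circ))\le4\varepsilon^2\varrho^2$. In that case this candidate suffices.

*Step 3: refinement.*

Put $y_k=\varepsilon S\sqrt k$ for $1\le k\le\lceil4\varepsilon^{-4}\rceil$. For each $i$ and $k$, bisection finds in $C\log\ell$ comparisons an index $j_{ik}$ such that $\hat g_i(j_{ik})\le y_k$, and either $j_{ik}=N_i$ or $\hat g_i(j_{ik}+1)>y_k$. We add all the matrices $H(j_{1k_1},\dots,j_{dk_d})$ to the candidates.

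Suppose that $S>\varepsilon\varrho$, so that the last level $y_k$ exceeds $2\varrho$. For each $i$, take the first $k$ with $y_k\ge g_i(m_i^*)+\zeta$. Monotonicity of $g_i$ gives $j_{ik}\ge m_i^*$. Since $\zeta\le\varepsilon^2\varrho$,
$$g_i(j_{ik})^2\le(y_k+\zeta)^2\le g_i(m_i^*)^2+C\varepsilon^2\varrho^2 .$$
By (5.10), the corresponding candidate has $b\le b(H^*)+C\varepsilon\varrho$. It also has $v\le v(H(m^*))$. Hence $R\le(1+C\varepsilon)\varrho^2$. ∎

### 5.4. Proof of Proposition 3.4

Up to a known additive constant, a comparison is $U_\psi$ with $\psi(x,y)=w(x-y)$, where $\mathcal Fw$ equals $(a_H-a_{H'})^2$ or $a_H^2-a_{H'}^2$. Put $W=nv(H)+nv(H')+1$. Then $\|w\|_1\le6$ and $\|w\|_\infty\le CW$.

The Hoeffding decomposition under $f$ reads
$$U_\psi-\mathbb E_fU_\psi=\frac2n\sum_i\big(g(X_i)-\mathbb E_fg(X_1)\big)+U_{\psi_2},\qquad g=w*f .$$
Here
$$\|g\|_\infty\le6L,\quad\|g\|_2\le2D(H,H'),\quad\|\psi_2\|_\infty\le CW,\quad\sup_x\mathbb E_f\psi_2(x,X_1)^2\le CW.$$
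It follows that $\operatorname{Var}_fU_\psi\le Cs(H,H')^2$, which proves the first claim.

We next use the following consequence of the inequality of Giné, Latała and Zinn [12] and of decoupling [7]. If $\psi_2$ is bounded and degenerate and $z\ge1$, then with probability at least $1-Ce^{-z}$,
$$|U_{\psi_2}|\le Cz^2\Big(n^{-1}\sup_x\big(\mathbb E_f\psi_2(x,X_1)^2\big)^{1/2}+n^{-2}\|\psi_2\|_\infty\Big).$$
On $\mathscr S_n$ we have $W\le3n^2$, so this bound is at most $Cz^2\sqrt W/n$. Bernstein's inequality bounds the linear term by $C(D(H,H')\sqrt{z/n}+z/n)$. The total deviation is therefore at most $Cz^2s(H,H')$, with probability at least $1-Ce^{-z}$.

For (3.3), write
$$\|\hat f_H-f\|_2^2=b(H)^2+2\langle\hat f_H-f_H,f_H-f\rangle+\|\hat f_H-f_H\|_2^2 .$$
The inner product is the centered empirical mean of $\phi_H*(f_H-f)$. This function is bounded by $L$ and has $L^2$ norm at most $b(H)$. In the last term, the diagonal part is at most $v(H)+L/n$. The remaining part is $(1-1/n)U_{\psi_2}$ for $w=\phi_{2H}$. The same two inequalities give
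$$\|\hat f_H-f\|_2^2\le R(H)+Cz^2\sqrt{R(H)/n},$$
where we used $nR(H)\ge cn^{1/5}$ from Lemma 6.1.

The set $\mathscr S_n$ is convex, and its elements have eigenvalues in $[cn^{-d-3},n]$. All the statistics above, their means and $s^2$ are therefore $n^C$-Lipschitz in $(H,H')$. Also $s\ge1/n$. A union bound over a net of polynomial size, with $z=C\ell$, makes the inequalities uniform. Finally, the numerical errors add at most $6/n\le6s(H,H')$. ∎

## 6. Auxiliary results

**Lemma 6.1.** *Let $f\in\Sigma(\beta)$.*

*(i) For every $H$, $nR(H)\ge cn^{d/(d+4)}\ge cn^{1/5}$.*

*(ii) The function $R$ attains its minimum over all matrices, and also over diagonal matrices. In both cases a minimizer satisfies $R(H^*)\le L$ and $\|H^*\|\le Cb(H^*)$.*

*(iii) For $\tau>0$, $b(\tau I)^2\le2L\tau^\beta$.*

*Proof.* Since $f$ is a density on the cube, $|\mathcal Ff(\xi)|\ge1/2$ for $|\xi|\le d^{-1/2}$. Let $u$ be a leading unit eigenvector of $H$. Integrating over the part of this ball where $u\cdot\xi\ge d^{-1/2}/2$ gives
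$$b(H)\ge c\min(1,\|H\|).\tag{6.1}$$
As $v(H)\ge c\|H\|^{-d/2}/n$, (i) follows.

Let $M(H)=\mathbb E_fU(H)$. The quantity $\|f\|_2^2-b(H)^2=\int(1-a_H^2)\,d\mu$ lies between $M(H)$ and $2M(H)$. If $R(H)\le R(I)$, then $2M(H)\ge M(I)-v(I)\ge c$. On the other hand, for a standard Gaussian vector $Y$,
$$M(H)=\mathbb Ef(X_1+H^{1/2}Y)\le L\,\mathbb P\big(|H^{1/2}Y|\le\sqrt d\big)\le C\|H\|^{-1/2}.$$
Hence $\|H\|\le C$, and (6.1) gives $\|H\|\le Cb(H)$. The determinant is bounded below on $\{R\le R(I)\}$, so this set is compact. Finally, $R(xI)\to\|f\|_2^2\le L$ as $x\to\infty$. This proves (ii).

The bound $\mu(|\xi|>r)\le Lr^{-2\beta}$ also holds for $r<1$. Thus
$$b(\tau I)^2\le\int\min(1,\tau^2|\xi|^4)\,d\mu\le4L\tau^2\int_0^{\tau^{-1/2}}r^{3-2\beta}dr\le2L\tau^\beta.\qquad\square$$

**Lemma 6.2.** *If $\det H^\circ\ge e^{2\varepsilon}\det H$, there are $G\in\mathscr G$ and $x\in(0,1]$ such that $H^{1/2}GH^{1/2}\preceq(1-x)H+xH^\circ$.*

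*Proof.* Let $B=H^{-1/2}H^\circ H^{-1/2}$. If $\|B\|\le4d$, put $B'=B$ and $x=1$. Otherwise put $x=1/(4d)$ and $B'=(1-x)I+uu^\top$, where $u$ is a leading unit eigenvector of $B$. Then $\det B'\ge2(1-x)^d\ge3/2$. In both cases,
$$B'\preceq(1-x)I+xB,\qquad\|B'\|\le4d,\qquad\det B'\ge e^{2\varepsilon}.$$
Let $B''$ be the multiple of $B'$ with determinant $e^\varepsilon$. Then $(4d)^{1-d}I\preceq B''\preceq e^{-\varepsilon/d}B'$. The point $G$ of the net closest to $B''$ satisfies $G\preceq(1+\varepsilon/d)B''\preceq B'$. □

**Lemma 6.3.** *Let $0<x\le y$. Suppose that the matrices of a finite set $\mathscr H$ satisfy $b(H)\le y$ and have mutual distances $D>x$. Then $|\mathscr H|\le C(y/x)^{2p+2}$.*

*Proof.* Let $\bar H$ maximize $\log\det$ on the convex hull of $\mathscr H$. The first order condition gives $\operatorname{tr}(\bar H^{-1}H)\le d$, hence $H\preceq d\bar H$, for every $H\in\mathscr H$. By Carathéodory's theorem, $\bar H\preceq H_1+\dots+H_{p+1}$ for some $H_i\in\mathscr H$. By (2.2), the functions $a_H$, $H\in\mathscr H$, have the common envelope
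$$\Phi=d\sum_{i\le p+1}a_{H_i},\qquad\|\Phi\|_\mu\le d(p+1)y .$$

Quadratic forms make up a vector space of dimension $p$, and $a_H$ is a fixed strictly increasing function of such a form. So the functions $a_H$ form a VC-subgraph class of index at most $p+2$ [25, Lem. 2.6.15]. By [25, Thm. 2.6.7], applied to the normalized measure $\mu$, such a class is covered by $Cz^{-2(p+1)}$ balls of radius $z\|\Phi\|_\mu$, for every $z\in(0,1)$. With $z=x/(2d(p+1)y)$, each ball contains at most one of our functions. □

**Lemma 6.4.** *Let $H$ have eigenvalues $\rho_i^{-2}$, where $n^{5/2}\ge\rho_1\ge\dots\ge\rho_d\ge\ell^{-1/2}$ and $\pi(\rho)\le Q/\ell$. Then some $H_0\in\mathscr N$ satisfies $H/64\preceq H_0\preceq H$.*

*Proof.* Cholesky's algorithm with diagonal pivoting gives $P^\top H^{-1}P=\Lambda\Delta_0^2\Lambda^\top$. Here $\Lambda$ is unit lower triangular with entries in $[-1,1]$, and the diagonal of $\Delta_0$ is nonincreasing. The entries of $M=\Lambda^{-1}$ are bounded by $2^d$. By the min-max principle, the $i$th entry of $\Delta_0$ is within a constant factor of $\rho_i$.

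Round these entries up to powers of two $\delta_i$, and let $\Delta=\operatorname{diag}(\delta_i)$. This matrix satisfies the conditions of Section 3.1. The matrix $H_1=PM^\top\Delta^{-2}MP^\top$ lies between $H/4$ and $H$.

Now let $M'=(I+E)M$, with $E$ strictly lower triangular. In row $j$, choose $E_{ji}$ successively for $i=j-1,\dots,1$, so that $|E_{ji}|\le\delta_j/(2d\delta_i)$ and $M'_{ji}$ is a multiple of $\delta_j/(2d\delta_i)$. This is possible because row $i$ of $M$ has a one in position $i$ and zeros to its right.

The entries of $M'$ are bounded by $2^{d+1}$. Moreover,
$$\Delta^{-1}M'=(I+\Delta^{-1}E\Delta)\Delta^{-1}M,\qquad\|\Delta^{-1}E\Delta\|\le1/2 .$$
Thus $H_0=\frac14PM'^\top\Delta^{-2}M'P^\top$ belongs to $\mathscr N$ and lies between $H_1/16$ and $9H_1/16$. □

**Lemma 6.5.** *Assume (3.2).*

*(i) For each pair compared, $|\hat D-D|\le2\ell^3n^{-1/2}+\ell^{3/2}\big((v(H)+v(H'))/n\big)^{1/4}$.*

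*(ii) In a balanced tournament between at most $n^C$ matrices, the winner's value of $R$ is at most $1+1/\ell$ times the smallest one.*

*Proof.* Put $x=|\hat D-D|$ and $y^2=(v(H)+v(H')+1/n)/n$. By (3.2),
$$x(\hat D+D)\le\ell^3(D/\sqrt n+y).$$
Since $\hat D+D\ge\max(D,x)$, we get $x^2\le\ell^3x/\sqrt n+\ell^3y$. Hence $x\le\ell^3/\sqrt n+\sqrt{\ell^3y}$, which gives (i).

Suppose that $H$ beats $H'$ although $R(H)>R(H')$. Then $s(H,H')^2\le CR(H)/n$. By Lemma 6.1(i), $R(H)\le(1+C\ell^3n^{-1/10})R(H')$. Each round therefore multiplies the smallest surviving value of $R$ by at most this factor. There are at most $C\ell$ rounds, and (ii) follows. □
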